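# On the Connectedness of Timetables with Random Enrollments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clash-free timetables are connected by Kempe-exchanges if the number of timeslots exceeds the degeneracy of the conflict graph. We show that a logarithmic factor can be saved when the conflicts come from independent choices of students, whatever the distribution of these choices.

Suppose that there are $n$ events and at most $n^2$ timeslots, and that each student takes at most $r$ events. Weight each pair of events by its expected number of common students, and let $d$ be at least a sufficiently large constant power of $r\ln n$. If the weighted degeneracy is at most $d$ and each event has $31d/\ln d$ available timeslots, then with high probability all clash-free timetables are connected by moves of single events. If the weighted maximum degree is at most $d$, then $(1+\varepsilon)d/\ln d$ available timeslots and $n^{1+\varepsilon}$ moves suffice. The second result extends to fixed conflicts and rooms at an additive cost.

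For stochastic block models with a fixed number of blocks and constant conflict probabilities in $(0,1)$, we determine the threshold for connectedness under Kempe-exchanges. It is $(1+o(1))d/\ln d$ timeslots, where $d$ is the weighted degeneracy.

## 1 Introduction

Many timetabling heuristics first construct a feasible timetable and then improve it by operations that keep it feasible, most commonly Kempe-exchanges. Such a heuristic never leaves the component of the search space in which it starts. One would therefore like to know when there is only one component.

Las Vergnas and Meyniel [14] proved that the $p$-colorings of a graph are connected by Kempe-exchanges if $p$ exceeds the degeneracy. With one more color, recoloring single vertices is enough [8]. Mühlenthaler and Wanka [16] extended the degeneracy condition to timeslot availability requirements and evaluated it on benchmark instances. It succeeds on many curriculum-based instances. It fails on all 24 post-enrollment instances of the 2007 timetabling competition, which have 45 timeslots and degeneracy between 50 and 117. They suggested the individual choices of the students as the cause, and they asked for new techniques to prove connectedness or disconnectedness for such instances.

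We give an asymptotic answer for instances in which the students choose independently. The distribution of their choices is arbitrary, so there may be departments, popular combinations and dense clusters of any size. Throughout, there are $n$ events and at most $n^2$ timeslots, and a student takes at most $r$ events. Each event has on the order of $k$ available timeslots or more, where $k$ is at least a large constant power of $r\ln n$. In this setting, a conflict fixed in advance costs one timeslot, whereas an expected common student costs only $1/\ln k$ of a timeslot. We prove three forms of this statement, each holding with high probability.

1. Without room constraints, the search space is connected if the degeneracy of the costs is at most $k/30$ and each event has $k$ available timeslots (Theorem 1).
2. The factor 30 can be replaced by $1+\varepsilon$ if the elimination ordering consists of a bounded number of layers. In this case rooms can be included at an additive cost, and the diameter is at most $n^{1+\varepsilon}$ (Theorem 2).
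3. The factor $1+\varepsilon$ is optimal for every dense block model with conflict probabilities in $(0,1)$. With slightly fewer timeslots, timetables exist but Kempe-exchanges do not connect them (Theorem 3). For $G(n,q)$ with constant $q$, the threshold is asymptotically twice the chromatic number.

The closest earlier result is due to Anastos and Frieze [2]. They proved that $(1+\varepsilon)d/\ln d$ colors connect the colorings of the uniform random graph of large constant average degree $d$. Their proof uses that colors are interchangeable and that all small vertex sets are sparse. Neither holds in our setting, although we do not cover their range of constant $d$. For the same sparse graphs, obstructions to local changes below $d/\ln d$ colors were established in [1, 15]. Colorings that are frozen under Kempe-exchanges were planted in a specially constructed random graph in [5].

The proof of Theorem 1 adapts the augmenting sequences of Haxell [12]. Buys, Kang and Ozeki [7] used these for reconfiguration; see also [17]. The recursion behind Theorem 2 borrows the idea of geometrically growing levels from [3, 10], and elimination in layers from [6].

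Section 2 describes the model. Section 3 proves the two sufficient conditions. Section 4 applies them to families of instances and proves the matching lower bound.

## 2 Background

### 2.1 The University Timetabling Problem

An instance consists of a set $E$ of $n$ events, a set $P$ of $p$ timeslots and a conflict graph $G$ on $E$. Each event $v$ has a set $\alpha(v)\subseteq P$ of available timeslots and a nonempty set $R(v)$ of suitable rooms.

A *partial timetable* $\tau$ assigns timeslots to some events, and a *timetable* does so for all events. It is *feasible* if

- $\tau(v)\in\alpha(v)$ for each scheduled event $v$,
- no two conflicting events share a timeslot, and
- the events of each timeslot can be given distinct suitable rooms.

As in [16], we identify timetables that differ only in their rooms. Unscheduling an event preserves feasibility. An instance has *no room constraints* if the sets $R(v)$ are pairwise disjoint. Its feasible timetables are then the list colorings of $G$ with lists $\alpha(v)$.

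A *Kempe-exchange* swaps two timeslots on one connected component of the subgraph induced by their events. We write $\mathcal K_p(G)$ for the graph of proper $p$-colorings of $G$ under this operation. A *move* changes the timeslot of one event and preserves feasibility. Every move is a Kempe-exchange.

### 2.2 Random Enrollments

Let $G_0$ be a graph of *fixed conflicts* on $E$. For each $A\subseteq E$ with $2\le |A|\le r$, let $X_A$ be the number of students who take exactly the events in $A$. The $X_A$ are independent Poisson variables with arbitrary means $\mu_A\ge0$. Two events conflict if they are adjacent in $G_0$ or have a common student. All other data are chosen before the $X_A$ are drawn.

The expected number of common students of two distinct events is
$$w(u,v)=\sum_{A\supseteq\{u,v\}}\mu_A .$$
For $r=2$ we obtain every random graph with independent edges, since an edge probability $q<1$ corresponds to the weight $-\ln(1-q)$.

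We assume throughout that $n\ge3$, $r\ge2$ and $p\le n^2$. Fix an integer $k$ with $2\le k\le p$. Put $\rho(u,v)=1/\min\{|R(u)|,|R(v)|\}$ if $R(u)\cap R(v)\neq\emptyset$, and $\rho(u,v)=0$ otherwise.

**Definition 1 (Cost).** The *cost* of two distinct events is
$$
\delta(u,v)=\begin{cases}1&\text{if $uv$ is an edge of }G_0,\\[2pt] \min\left\{1,\ \dfrac{w(u,v)}{\ln k}+\rho(u,v)\right\}&\text{otherwise.}\end{cases}
$$

Set $\delta(v,v)=0$ and $\delta(v,S)=\sum_{u\in S}\delta(u,v)$. The *degeneracy* of $\delta$ is
$$\deg(\delta)=\max_{\emptyset\ne S\subseteq E}\ \min_{v\in S}\delta(v,S).$$
We use the same notation for $w$. Repeatedly removing an event of least total cost shows that every $S\subseteq E$ satisfies
$$\sum_{v\in S}\delta(v,S)\le 2\deg(\delta)\,|S|. \tag{1}$$

### 2.3 Probabilistic Tools

We abbreviate "with probability tending to 1 as $n\to\infty$" by w.h.p. We use four standard inequalities.

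- **Chernoff** (see [13]). If $X$ is a sum of independent $[0,1]$-valued variables, $\mathbb EX\le y$ and $0<\theta\le1$, then $\Pr(|X-\mathbb EX|\ge\theta y)\le2e^{-\theta^2y/3}$.
- **Finner** [9]. Suppose that each $\mathcal B_i$ is determined by some members of a family of independent variables, and that each variable is used by at most $t$ of the $\mathcal B_i$. Then $\Pr(\bigcap_i\mathcal B_i)\le\prod_i\Pr(\mathcal B_i)^{1/t}$.
- **Harris** [11]. Two increasing properties of a random graph with independent edges are nonnegatively correlated.
- **Janson** (see [13]). In such a graph, let each $I_i$ indicate that a prescribed set of vertex pairs contains no edge. Let $\mu=\sum_i\mathbb EI_i$. Let $\bar\Delta=\sum\mathbb E(I_iI_j)$, taken over all ordered pairs $(i,j)$ whose sets intersect, including $i=j$. Then $\Pr(\sum_i I_i=0)\le e^{-\mu^2/(2\bar\Delta)}$.

## 3 The Connectedness of Timetables with Random Enrollments

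Connectedness concerns all timetables, including those chosen with full knowledge of $G$. In such a timetable an event may be blocked in every timeslot. We show that blocking a set of events requires a much larger set of other events. We then use this to empty prescribed timeslots.

The hypotheses below have the form $k\ge(r\ln n)^c$ for a large constant $c$. Since $k\le n^2$, increasing $c$ also lets us assume that $n$ is large.

### 3.1 Free timeslots

A *pattern* is a set $Z\subseteq E\times P$ in which every event occurs at most three times. Write $Z_a=\{u:(u,a)\in Z\}$ and $\delta(v,Z)=\sum_a\delta(v,Z_a)$.

Given $\gamma\in(0,1)$, a timeslot $a$ is *light* for $v$ if $\delta(v,Z_a)\le1-\gamma$. It is *free* for $v$ if it is light and no event of $Z_a$ conflicts with $v$. Lightness does not depend on the variables $X_A$.

At most $\delta(v,Z)/(1-\gamma)$ timeslots fail to be light. Hence, for $B\subseteq P$ and $x\ge\gamma y$,
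$$|B|\ge y\ \text{ and }\ \delta(v,Z)\le y-x\quad\Longrightarrow\quad B\text{ contains at least }x-\gamma y\text{ timeslots light for }v. \tag{2}$$

Suppose that $Z_a$ is the set of events in timeslot $a$ of a feasible partial timetable, that $v\notin Z_a$, and that $a\in\alpha(v)$ is free for $v$. Then $v$ can be placed in $a$. Indeed, there is no clash, and $\sum_{u\in Z_a}\rho(u,v)<1$, so fewer than $|R(v)|$ events of $Z_a$ can occupy a room of $R(v)$.

**Proposition 1.** *Fix sets $B(v)\subseteq P$ for $v\in E$, and numbers $s$ and $\Lambda\ge1$ with*
$$s\,k^{\gamma-1}\ge30r^2\Lambda\ln n. \tag{3}$$
*With probability at least $1-n^{-4}$, the following holds for all nonempty $S\subseteq E$ and all patterns $Z$ with $|Z|\le\Lambda|S|$. If every $v\in S$ has at least $s$ light timeslots in $B(v)$, then some $v\in S$ has a free timeslot in $B(v)$.*

*Proof.* Fix $S$ and $Z$ satisfying the hypotheses. For $v\in S$ and a timeslot $a\in B(v)$ that is light for $v$, let $\mathcal B_{v,a}$ be the outcome that $a$ is not free for $v$.

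By lightness, $v$ has no fixed conflict in $Z_a$, and $w(v,Z_a)\le(1-\gamma)\ln k$. The number of students who take $v$ and another event of $Z_a$ is Poisson with mean at most $w(v,Z_a)$. Therefore $\Pr(\mathcal B_{v,a})\le1-k^{\gamma-1}$.

The variable $X_A$ is relevant to $\mathcal B_{v,a}$ only if $v\in A$ and $(u,a)\in Z$ for some $u\in A$. There are at most $3r^2$ such pairs $(v,a)$. By Finner's inequality, all the $\mathcal B_{v,a}$ occur with probability at most
$$\exp\left(-\frac{|S|\,s\,k^{\gamma-1}}{3r^2}\right)\le n^{-10\Lambda|S|}.$$
There are at most $n^i(np+1)^{\Lambda i}\le n^{5\Lambda i}$ pairs $(S,Z)$ with $|S|=i$. The total failure probability is thus at most $\sum_{i\ge1}n^{-5i}\le n^{-4}$. ∎

### 3.2 Emptying timeslots

**Definition 2 (Absorption).** A set $C\subseteq P$ *absorbs* $U\subseteq E$ *in $M$ steps* if every feasible partial timetable that schedules a subset of $U$ in $C$ can be turned, in at most $M$ steps, into one that schedules all of $U$ in $C$. A *step* inserts or moves one event of $U$ into a timeslot of $C$ and preserves feasibility. We omit $M$ when its value is irrelevant.

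**Proposition 2.** *Let $E_1,\dots,E_f$ partition $E$, and let $P_1,\dots,P_{f+1}$ partition $P$. Suppose that for each $i\le f$,*

- *$P_i$ absorbs $E_i$, and*
- *$P_{i+1}\cup\dots\cup P_{f+1}$ absorbs $E_i\cup\dots\cup E_f$ in $M$ steps.*

*Then a feasible timetable exists, and any two are connected by at most $2(fM+n)$ moves.*

*Proof.* Applying the first assumption to empty partial timetables gives a feasible timetable $\tau^*$ that schedules each $E_i$ in $P_i$. We transform an arbitrary feasible timetable into $\tau^*$ in $f$ stages.

Before stage $i$, the events of $E_1\cup\dots\cup E_{i-1}$ are placed as in $\tau^*$, and all other events lie in $P_i\cup\dots\cup P_{f+1}$. Regard the events in $P_i$ as unscheduled and apply the second assumption. Each step is a move of the full timetable, and after at most $M$ moves $P_i$ is empty. Now move the events of $E_i$ one at a time to their timeslots in $\tau^*$. This completes stage $i$. In total we use at most $fM+n$ moves. ∎

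### 3.3 A condition in terms of the degeneracy

We use Haxell's augmenting sequences [12] with one change: an event may reserve at most two timeslots. This restriction makes Proposition 1 applicable.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Suppose that there are no room constraints, that every event has at least $k$ available timeslots, and that*
$$k\ge30\deg(\delta)\qquad\text{and}\qquad k\ge(r\ln n)^c.$$
*Then, with probability at least $1-n^{-2}$, a feasible timetable exists and any two are connected by moves.*

*Proof.* Splitting $P$ at random and applying Chernoff's inequality gives a partition $P_1,P_2$ such that each event has at least $0.49k$ available timeslots in each part. By Proposition 2 with $f=1$, it suffices to show that each $C\in\{P_1,P_2\}$ absorbs $E$ with probability at least $1-n^{-4}$.

Put $B(v)=\alpha(v)\cap C$, $\gamma=1/50$, $s=k/50$ and $\Lambda=36$. For large $c$, inequality (3) holds. Assume the conclusion of Proposition 1.

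Take a feasible partial timetable in $C$ and an unscheduled event $v_0$. It suffices to show that $v_0$ can be inserted after some moves within $C$. Suppose that it cannot.

Let $\tau$ be a partial timetable reachable by such moves. For a sequence $(v_1,a_1),\dots,(v_t,a_t)$ with $t\ge0$, define
$$
\begin{aligned}
Y_i&=\{u: \tau(u)=a_i\text{ and $u$ conflicts with }v_i\},\\
S_i&=\{v_0\}\cup Y_1\cup\dots\cup Y_i,\\
Z^i&=\{(u,\tau(u)):u\in S_i\setminus\{v_0\}\}\cup\{(v_j,a_j):1\le j\le i\}.
\end{aligned}
$$
Call the sequence a *plan* if

1. $v_i\in S_{i-1}$ and $a_i\in B(v_i)$ for all $i$;
2. $v_i$ conflicts with no event $u$ such that $(u,a_i)\in Z^{i-1}$;
3. $Y_i\ne\emptyset$ for all $i<t$;
4. no event occurs more than twice among $v_1,\dots,v_t$.

By condition 2, the sets $Y_i$ are pairwise disjoint, so $t\le n$. Choose $\tau$ and a plan for which the vector $(|Y_1|,\dots,|Y_t|,\infty)$ is lexicographically smallest.

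Suppose first that $t\ge1$ and $Y_t=\emptyset$. Then $v_t$ can be placed in $a_t$, so $v_t\ne v_0$. Hence $v_t\in Y_j$ for a unique $j<t$. Condition 2 gives $a_t\ne a_i$ for every $i<t$ such that $v_i$ conflicts with $v_t$. In particular, $a_t\neq a_j=\tau(v_t)$. Moving $v_t$ to $a_t$ therefore removes it from $Y_j$ and leaves $Y_1,\dots,Y_{j-1}$ unchanged. The first $j$ pairs form a plan for the new partial timetable, and its vector is smaller. This is a contradiction.

So all $Y_i$ are nonempty. Put $S=S_t$ and $Z=Z^t$. Then $t<|S|$, and $Z$ is a pattern with $|Z|\le2|S|$ that involves only events of $S$.

Fewer than $|S|/2$ events occur twice among $v_1,\dots,v_t$. By (1), at most $4|S|/9$ events $v\in S$ have $\delta(v,S)>0.15k$. The remaining events of $S$ form a set $S'$ with $|S'|\ge|S|/18$, so $|Z|\le36|S'|$.

Each $v\in S'$ has $\delta(v,Z)\le0.45k$. By (2), with $y=0.49k$ and $x=0.04k$, it has at least $s$ light timeslots in $B(v)$. Thus some $v\in S'$ has a free timeslot $a\in B(v)$. Appending $(v,a)$ gives a plan with a smaller vector, again a contradiction. ∎

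### 3.4 The optimal number of timeslots

In the preceding proof an event blocks others both through its current timeslot and through the timeslots it reserves. This loses a constant factor. To avoid the loss, we reserve whole blocks of timeslots, common to all events. We will show that only a vanishing fraction of the blocks must be reserved at any time.

A *layering of depth $h$* is a map $\lambda:E\to\{1,\dots,h\}$. Put
$$\operatorname{pred}(v,U)=\delta\bigl(v,\{u\in U:\lambda(u)\le\lambda(v)\}\bigr),\qquad \operatorname{pred}(v)=\operatorname{pred}(v,E).$$
For $h=1$, the number $\operatorname{pred}(v)$ is the total cost at $v$. Let $m=\lceil\ln n\rceil$.

**Proposition 3.** *For all $\varepsilon,\eta\in(0,1)$ there is a constant $c$ with the following property. Fix a layering of depth $h$, and let $k\ge(r\ln n)^{ch}$. Fix $U\subseteq E$, $C\subseteq P$ and sets $L(v)\subseteq\alpha(v)\cap C$ such that*
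$$\operatorname{pred}(v,U)+\eta k\le|L(v)|\le k\qquad\text{for all }v\in U.$$
*Then, with probability at least $1-mn^{-4}$, the set $C$ absorbs $U$ in $n^{1+\varepsilon/2}$ steps.*

*Proof.* Put
$$b=\lceil20/\varepsilon\rceil,\qquad K=m^b,\qquad \Gamma=Km^3,\qquad\beta=\frac{\eta}{64m}.$$
Since $m^{ch}\le k\le n^2$, for large $c$ we have $h\le m$ and $\Gamma^h\le n$. By Chernoff's inequality, $C$ has a partition into *blocks* $B_1,\dots,B_m$ such that
$$|L(v)\cap B_j|\ge\frac{|L(v)|-\eta k/8}{m}\qquad\text{for all $v\in U$ and all }j. \tag{4}$$

Let $\gamma=\eta/8$, $s=\eta k/(8m)$ and $\Lambda=\Gamma^{h+1}$. As $\Lambda\le m^{2(b+3)h}$, inequality (3) holds for large $c$. For each $j$, apply Proposition 1 with $B(v)=L(v)\cap B_j$ for $v\in U$ and $B(v)=\emptyset$ otherwise. Assume that all $m$ conclusions hold. The rest of the proof is deterministic.

At any time, let $U_j$ be the set of events scheduled in $B_j$, and let $U_0$ be the set of unscheduled events of $U$. Give each event the *mass* $\omega(v)=\Gamma^{\lambda(v)}$, so that $\omega(U)\le n^2$. Put $\sigma_t=n^2/K^t$, and let $T$ be the least integer with $\sigma_T<1$. Then
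$$T\le\frac{2\ln n}{b\ln m}+1,$$
so $T+1\le\eta m/4$ for large $n$. In the following claim, $J$ indexes the reserved blocks.

**Claim.** *Let $0\le t\le T$. Let $J\subseteq\{0,\dots,m\}$ satisfy $0\in J$ and $|J|\le T-t+1$, and let $j\in J$. From any feasible partial timetable of $U$ in $C$, we can reach one with $\omega(U_j)\le\sigma_t$ in at most $nm^{3t}$ steps. During these steps $U_j$ only loses events, and the sets $U_i$ with $i\in J\setminus\{j\}$ do not change.*

The claim with $t=T$ and $J=\{0\}$ empties $U_0$. It uses at most $m^3n^{1+6/b}\le n^{1+\varepsilon/2}$ steps, which proves the proposition.

We prove the claim by induction on $t$. For $t=0$ no step is needed. For $t\ge1$, first use the induction hypothesis to obtain $\omega(U_j)\le K\sigma_t$. Then repeat the following round while $\omega(U_j)>\sigma_t$.

*Choosing a block.* Call $B_i$ *good* for $v$ if
$$\operatorname{pred}(v,U_i)\le\frac{|L(v)|-\eta k/2}{m}.$$
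The number of blocks that are not good for $v\in U$ is at most
$$m\,\frac{|L(v)|-\eta k}{|L(v)|-\eta k/2}\le(1-\eta/2)m.$$
So each $v\in U$ has at least $\eta m/4$ good blocks with index outside $J$.

Choose a layer $\ell$ that carries at least a $1/h$ fraction of the mass of $U_j$. By averaging, some block $B_i$ with $i\notin J$ is good for at least an $\eta/4$ fraction of the events of $U_j$ in layer $\ell$. Let $S$ be the set of these events. Then
$$\Gamma^\ell|S|\ge\frac{\eta}{4h}\,\omega(U_j)>\frac{\eta\sigma_t}{4h}. \tag{5}$$

*Thinning the block.* Apply the induction hypothesis to $J\cup\{i\}$ and $i$. The set $U_j$ does not change. The block $B_i$ remains good for all of $S$, because $U_i$ only loses events. Afterwards, by (5) and for large $n$,
$$\omega(U_i)\le K\sigma_t\le\frac{4h}{\eta m^3}\,\Gamma^{\ell+1}|S|\le\beta\,\Gamma^{\ell+1}|S|. \tag{6}$$
In particular, at most $\beta|S|$ events of $U_i$ lie in layers above $\ell$.

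*Filling the block.* Transfer events of $S$ into $B_i$, one at a time, for as long as this is possible. We show that at least $\beta|S|$ events are transferred. Suppose that the process stops earlier.

Let $X$ consist of the transferred events and the events of $U_i$ in layers above $\ell$. Then $|X|\le2\beta|S|$. Each $u\in X$ has $\lambda(u)\ge\ell$, and hence $\delta(u,S)\le\operatorname{pred}(u,U)\le k$. Consequently
$$\sum_{v\in S}\delta(v,X)\le2\beta k|S|=\frac{\eta k|S|}{32m}.$$
Let $S'$ be the set of untransferred events $v\in S$ with $\delta(v,X)\le\eta k/(8m)$. Then $|S'|\ge(3/4-\beta)|S|\ge|S|/2$.

Let $Z$ be the pattern formed by the events now in $U_i$ and their timeslots. By (6),
$$|Z|\le2\beta\,\Gamma^{h+1}|S|\le\Lambda|S'|.$$
The events of $U_i\setminus X$ lie in layers at most $\ell$, and they were already in $B_i$ when this block was chosen. So each $v\in S'$ satisfies
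$$\delta(v,Z)\le\frac{|L(v)|-\eta k/2}{m}+\frac{\eta k}{8m}=y-\frac{\eta k}{4m},$$
where $y\le k/m$ is the right-hand side of (4). By (2), the event $v$ has at least $s$ light timeslots in $L(v)\cap B_i$. Hence some $v\in S'$ has a free timeslot there and can be transferred. This is a contradiction.

*Counting steps.* By (5), each round removes at least a fraction $\eta^2/(256mh)$ of the mass of $U_j$. The number of rounds is therefore at most $1+256mh\eta^{-2}\ln K$, which is at most $m^3/3$ for large $n$. The total number of steps is at most
$$nm^{3(t-1)}+\frac{m^3}{3}\left(nm^{3(t-1)}+n\right)\le nm^{3t}.$$
Throughout, $U_j$ only loses events and the other sets indexed by $J$ do not change. This proves the claim. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Suppose that $k\ge(r\ln n)^{ch}$ and that some layering of depth $h$ satisfies*
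$$\operatorname{pred}(v)+\varepsilon k\le\min\{|\alpha(v)|,k\}\qquad\text{for all }v\in E.$$
*Then, with probability at least $1-n^{-2}$, a feasible timetable exists and any two are connected by at most $n^{1+\varepsilon}$ moves.*

*Proof.* Choose $L(v)\subseteq\alpha(v)$ of size $\min\{|\alpha(v)|,k\}$. Put $f=\lceil4/\varepsilon\rceil$ and $\eta=\varepsilon/(4f)$. Chernoff's inequality, applied to uniformly random partitions, gives partitions $E_1,\dots,E_f$ of $E$ and $P_1,\dots,P_{f+1}$ of $P$ such that for all $v,i,j$,
$$\operatorname{pred}(v,E_i)\le\frac{\operatorname{pred}(v)}f+\eta k,\qquad |L(v)\cap P_j|\ge\frac{|L(v)|}{f+1}-\eta k.$$
These partitions do not depend on the enrollments. We obtain
$$|L(v)\cap P_j|-\operatorname{pred}(v,E_i)\ge\frac{\varepsilon k}f-\frac k{f(f+1)}-2\eta k\ge\eta k.$$

In each of the $2f$ absorption statements of Proposition 2, the set $U$ of events and the set $C$ of timeslots consist of equally many parts. Summing the last inequality over these parts shows that Proposition 3 applies with the lists $L(v)\cap C$.

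For large $n$, the total failure probability is at most $2fmn^{-4}\le n^{-2}$. The number of moves is at most $2(fn^{1+\varepsilon/2}+n)\le n^{1+\varepsilon}$. ∎

**Remark 1.** The enrollments enter the proofs only through the conclusion of Proposition 1, which survives the deletion of conflicts. Both theorems therefore hold simultaneously for all spanning subgraphs of $G$.

They also hold for exactly $N$ students who independently draw sets of at most $r$ events from any distribution $\pi$, with $\mu_A=N\pi(A)$. Indeed, a Poisson variable of mean $N$ is at least $N$ with probability at least $1/2$. So the failure probability in Proposition 1 at most doubles.

## 4 Results

### 4.1 Arbitrary enrollment distributions

We first express the conditions in terms of expected enrollments.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Suppose that there are no fixed conflicts and no room constraints, and let $d\ge(r\ln n)^c$. Assume one of the following.*

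1. *$\deg(w)\le d$, and each event has at least $31d/\ln d$ available timeslots.*
2. *$w(v,E)\le d$ for all $v$, and each event has at least $(1+\varepsilon)d/\ln d$ available timeslots.*

*Then, with probability at least $1-n^{-2}$, feasible timetables exist and are connected by moves. In the second case $n^{1+\varepsilon}$ moves suffice.*

*Proof.* Let $k$ be the stated number of timeslots, rounded up. Then $\delta\le w/\ln k$, and $\ln k/\ln d\to1$ as $d\to\infty$. Apply Theorem 1 in the first case. In the second, apply Theorem 2 with $h=1$ and with $\varepsilon/3$ in place of $\varepsilon$. ∎

For example, take any graph of maximum degree $\Delta\ge(\ln n)^{c}$, where $c=c(\varepsilon)$ is large, and any lists of size $(1+\varepsilon)\Delta/\log_2\Delta$. Keep each edge independently with probability $1/2$. Then the list colorings are w.h.p. connected by moves. Some lower bound on $\Delta$ in terms of $n$ is necessary: among sufficiently many disjoint copies of $K_{\Delta+1}$, one keeps all its edges.

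Taking $k=p$ and $h=1$ in Theorem 2 gives a condition that covers all the requirements of Section 2.1.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $p\ge(r\ln n)^c$, and let there be $b$ rooms, each suitable for every event. Suppose that every event $v$ satisfies*
$$|P\setminus\alpha(v)|+d_{G_0}(v)+\frac nb+\frac{w(v,E)}{\ln p}\le(1-\varepsilon)p,$$
*where $d_{G_0}(v)$ is its number of fixed conflicts. Then, with probability at least $1-n^{-2}$, feasible timetables exist and any two are connected by at most $n^{1+\varepsilon}$ moves.*

### 4.2 The threshold for block models

Let the events be divided into a fixed number of departments $F_1,\dots,F_g$. Their sizes are $n_i=(x_i+o(1))n$, with constants $x_i>0$. Two events in $F_i$ and $F_j$ conflict independently with a constant probability $q_{ij}=q_{ji}\in(0,1)$, including when $i=j$. All timeslots are available, and there are no fixed conflicts or room constraints.

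Let $W$ be the matrix with entries $w_{ij}=-\ln(1-q_{ij})$. Write $|y|=\sum_iy_i$ for a nonnegative vector $y$, and compare vectors componentwise. Define
$$D=\max_{\emptyset\ne I\subseteq\{1,\dots,g\}}\ \min_{i\in I}\sum_{j\in I}w_{ij}x_j,\qquad \bar D=\sup_{0\le y\le x,\ y\ne0}\frac{y^{\mathsf T}Wy}{|y|}.$$
By repeatedly removing a department that attains the inner minimum, we may number the departments so that
$$\sum_{j\le i}w_{ij}x_j\le D\qquad\text{for all }i. \tag{7}$$
Together with a maximizing set $I$, this shows that $\deg(w)=(D+o(1))n$. Moreover, for $0\le y\le x$,
$$y^{\mathsf T}Wy=\sum_iy_i\Bigl(2\sum_{j<i}w_{ij}y_j+w_{ii}y_i\Bigr)\le\sum_iy_i(2D-w_{ii}x_i).$$
Hence $\bar D<2D$. For small $\varepsilon>0$ and large $n$, there are therefore integers $p$ with
$$(1+\varepsilon)\frac{\bar Dn}{2\ln n}\le p\le(1-\varepsilon)\frac{Dn}{\ln n}. \tag{8}$$

Fix $\varepsilon\in(0,1)$ and $p=p(n)$ satisfying (8). Put
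$$s_i=\lceil(1-\varepsilon/2)n_i/p\rceil=\Theta(\ln n).$$
Call a map $E\to P$ *spread* if every timeslot receives at least $s_i$ events of $F_i$, for every $i$. We will find a spread timetable in which no sequence of Kempe-exchanges can empty a timeslot. The first step follows the approach of Bollobás [4] to the chromatic number.

**Proposition 4.** *Let $0<\kappa<2/\bar D$ be constant. W.h.p. the following holds for all integer vectors $0\le y\le(\kappa\ln n)x$ and all sets $X_i\subseteq F_i$ of size at least $n/\ln^3n$. There is an independent set consisting of $y_i$ events from each $X_i$.*

*Proof.* We may assume that $|y|\ge2$ and that each $X_i$ has size $n'=\lceil n/\ln^3n\rceil$. Fix $y$ and the $X_i$, and apply Janson's inequality to all candidate sets.

Two independently and uniformly chosen candidates share exactly $t_i$ events in each $X_i$ with probability at most $(|y|^2/n')^{|t|}$. For such a pair, the probability that both are independent sets is at most $e^{t^{\mathsf T}Wt/2}$ times the product of the two individual probabilities. Thus
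$$\frac{\bar\Delta}{\mu^2}\le\sum_{0\le t\le y,\ |t|\ge2}\left(\frac{|y|^2}{n'}\right)^{|t|}e^{t^{\mathsf T}Wt/2}.$$

By the definition of $\bar D$, we have $t^{\mathsf T}Wt\le\kappa\bar D|t|\ln n$. Put $\theta=1-\kappa\bar D/2>0$. A term with $|t|\ge3/\theta$ is at most $n^{-(\theta-o(1))|t|}\le n^{-2}$. In the other terms the exponential factor is bounded, so they are at most $n^{-2+o(1)}$.

There are $O(\ln^gn)$ terms. The failure probability is therefore at most $\exp(-n^{2-o(1)})$. A union bound over the $O(2^n\ln^gn)$ choices of $y$ and the $X_i$ completes the proof. ∎

**Proposition 5.** *W.h.p. $G$ has a proper coloring with fewer than $p$ colors, and also a spread proper $p$-coloring.*

*Proof.* Let $\bar q=\max q_{ij}$, $\xi=\varepsilon(1-\bar q)/40$ and $\kappa=2/((1+\varepsilon/2)\bar D)$. By (8), for large $n$,
$$(1+\varepsilon/4)n_i/p+1\le\kappa x_i\ln n.$$
Assume the conclusion of Proposition 4. Assume also that every event has at least $\frac23(1-\bar q)n_i$ non-neighbors in each $F_i$, which holds w.h.p. by Chernoff's inequality.

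Put $p_0=\lceil(1-\xi)p\rceil$ and $p_1=p_0-\lceil p_0/\ln^2n\rceil$. For $a=1,\dots,p_1$, choose as color class $a$ an independent set with
$$\lfloor an_i/p_0\rfloor-\lfloor(a-1)n_i/p_0\rfloor$$
uncolored events from each $F_i$. Proposition 4 applies, because $n_i/p_0\le(1+\varepsilon/4)n_i/p$ and at least $n_i/\ln^2n$ events of $F_i$ always remain uncolored.

The set $Y$ of events left over has size $O(n/\ln^2n)=o(p)$. Giving each of them its own color proves the first assertion.

In each of the $p_1$ classes, independently mark $\lfloor\varepsilon n_i/(3p)\rfloor$ uniformly chosen events of each $F_i$. For large $n$, every class keeps at least $s_i$ unmarked events of $F_i$, and every event outside $Y$ is marked with probability at least $\varepsilon/4$.

Each event has at least $(1-\bar q)n_i/2$ non-neighbors in $F_i\setminus Y$, so in expectation at least $5\xi n_i$ of them are marked. This number is a sum of independent contributions of size $O(\ln n)$. By Chernoff's inequality, it is below $4\xi n_i$ with probability $e^{-\Omega(n/\ln n)}$. We can therefore fix a marking in which every event has at least $4\xi n_i$ marked non-neighbors in each $F_i$.

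We now form the remaining $p-p_1\le2\xi p$ classes. Each receives one unused event of $Y$, while any remain. It also receives an independent set of $s_i$ marked events from each $F_i$, taken out of the first $p_1$ classes and not adjacent to that event of $Y$.

In total at most $2\xi p\,s_i\le2\xi n_i$ events of $F_i$ are taken. So at least $2\xi n_i$ candidates are always left, and Proposition 4 supplies each independent set. Since $|Y|\le p-p_1$, all events are colored. The resulting coloring is proper and spread. ∎

A *core* of a map $\tau:E\to P$ is a family of nonempty sets $H_a\subseteq\tau^{-1}(a)$, $a\in P$, such that for all $a\ne b$ the edges between $H_a$ and $H_b$ form a connected graph on $H_a\cup H_b$. For a proper coloring, this is a quasi-$K_p$-minor in the sense of [5, 14] whose parts lie in distinct color classes.

**Proposition 6.** *Fix a spread map $\tau$. Conditional on being a proper coloring, $\tau$ has a core with probability $1-o(1)$, uniformly in $\tau$.*

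*Proof.* The conditioning does not affect edges between different classes. Let $I$ attain the maximum in the definition of $D$. For each $a$, fix $V_a\subseteq\tau^{-1}(a)$ consisting of $s_i$ events of $F_i$ for each $i\in I$. These sets have a common size $s=\Theta(\ln n)$. Let $z\ge7/\varepsilon$ be a sufficiently large integer constant.

Let $v\in V_a\cap F_i$ and $b\ne a$. By (8), for large $n$ the probability that $v$ has no neighbor in $V_b$ is
$$\exp\Bigl(-\sum_{j\in I}w_{ij}s_j\Bigr)\le n^{-\frac{1-\varepsilon/2}{1-\varepsilon}+o(1)}\le n^{-1-\varepsilon/2}.$$
The ratios $q_{ij}/(1-q_{ij})$ are bounded. Hence $v$ has fewer than $2z$ neighbors in $V_b$ with probability $O(s^{2z}n^{-1-\varepsilon/2})$. Call $v$ *bad* if this happens for some $b\ne a$. Then $v$ is bad with probability at most $n^{-\varepsilon/3}$.

For different $v\in V_a$, being bad depends on disjoint sets of vertex pairs. So $V_a$ contains $z$ or more bad events with probability at most $(sn^{-\varepsilon/3})^z\le n^{-2}$. W.h.p. this happens for no $a$. Let $H_a$ be the set of events of $V_a$ that are not bad. Then $|H_a|>s-z$, and every event of $H_a$ has more than $z$ neighbors in every other $H_b$.

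Next, w.h.p. for all $a\ne b$ there is an edge between any $z$ events of $V_a$ and any set of at least $s/3$ events of $V_b$. Indeed, the failure probability is at most
$$p^2\,4^s\,(1-\min q_{ij})^{zs/3},$$
which is $o(1)$ for large $z$.

Suppose that the graph between $H_a$ and $H_b$ is disconnected. By the degree bound, each of its components contains at least $z$ events of $H_a$. Some component contains at most half of $H_b$. It has no edge to the rest of $H_b$, which has at least $s/3$ events. This is a contradiction. ∎

Proposition 6 concerns a coloring chosen before the graph, whereas the coloring in Proposition 5 depends on the graph. Harris's inequality lets us pass from one to the other.

**Theorem 3.** *In the block model above, the following hold for every fixed $\varepsilon\in(0,1)$.*

1. *W.h.p., for all $p\ge(1+\varepsilon)Dn/\ln n$, clash-free timetables with $p$ timeslots exist and any two are connected by at most $n^{1+\varepsilon}$ moves.*
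2. *If $p=p(n)$ satisfies (8), then w.h.p. $\mathcal K_p(G)$ has at least two components.*

*Consequently, the least $p^*$ such that $\mathcal K_p(G)$ is nonempty and connected for all $p\ge p^*$ satisfies, w.h.p.,*
$$p^*=(1+o(1))\,\frac{\deg(w)}{\ln\deg(w)}.$$

*Proof.* For the first part, use the departments as layers and put $k=\lceil(1+\varepsilon)Dn/\ln n\rceil$. By (7), for large $n$,
$$\operatorname{pred}(v)\le(D+o(1))\frac n{\ln k}\le(1-\varepsilon/3)k.$$
Apply Theorem 2, with $\varepsilon/3$ in place of $\varepsilon$, to each $p$ with $k\le p<3n$, and take a union bound. For $p\ge3n$, any two timetables are connected by $2n$ moves through $n$ timeslots that neither of them uses.

For the second part, list all spread maps as $\tau_1,\tau_2,\dots$, and consider the following properties of $G$:

- $\mathcal P_i$: the map $\tau_i$ is a proper coloring;
- $\mathcal N_i$: none of $\tau_1,\dots,\tau_{i-1}$ is a proper coloring;
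- $\mathcal C_i$: the map $\tau_i$ has a core.

Both $\mathcal N_i$ and $\mathcal C_i$ are preserved when edges are added. Conditional on $\mathcal P_i$, the edges are still independent. Harris's inequality and Proposition 6 therefore give
$$\Pr(\mathcal P_i\cap\mathcal N_i\cap\mathcal C_i)\ge\Pr(\mathcal P_i\cap\mathcal N_i)\Pr(\mathcal C_i\mid\mathcal P_i)\ge(1-o(1))\Pr(\mathcal P_i\cap\mathcal N_i),$$
uniformly in $i$. The outcomes $\mathcal P_i\cap\mathcal N_i$ are disjoint, and by Proposition 5 their probabilities sum to $1-o(1)$. So w.h.p. some proper $p$-coloring $\tau$ has a core $(H_a)_{a\in P}$.

Each set $H_a\cup H_b$ lies in one Kempe-component. A Kempe-exchange thus either swaps the timeslots of two core sets or changes none of them. In both cases the same sets form a core of the new coloring. Every timetable in the component of $\tau$ therefore uses all $p$ timeslots. By Proposition 5, some timetable leaves a timeslot empty, so $\mathcal K_p(G)$ has a second component.

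The last assertion follows because $\deg(w)=(D+o(1))n$, and because $p=\lfloor(1-\varepsilon)Dn/\ln n\rfloor$ satisfies (8) for all small $\varepsilon$ and large $n$. ∎

For $G(n,q)$ with constant $q\in(0,1)$ we have $D=\bar D=-\ln(1-q)$. The chromatic number is w.h.p. $\chi=(1+o(1))Dn/(2\ln n)$ [4]. Thus the search space is w.h.p. disconnected for any given number of timeslots between $(1+\varepsilon)\chi$ and $(2-\varepsilon)\chi$, and connected from $(2+\varepsilon)\chi$ on.

## 5 Conclusions

When conflicts arise from independent enrollments and the weighted degeneracy $d$ is at least a large constant power of $r\ln n$, the clash-free timetables are connected with $O(d/\ln d)$ available timeslots per event. For the dense block models of Section 4.2, the threshold is asymptotically $d/\ln d$. In these models the degeneracy used in [16], suitably weighted and divided by its logarithm, is the right parameter. Kempe-exchanges have the same threshold there as moves of single events.

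The results are asymptotic. They do not decide the connectedness of the individual competition instances, and they do not cover constant expected degree.

Two questions remain. The first is whether the factor $1+\varepsilon$ in Corollary 1 remains valid when the maximum degree of $w$ is replaced by its maximum average degree. Without a bound on the depth of the layering, we obtain only a constant factor. The second is whether the room term $n/b$ in Corollary 2 can be separated from the conflict term, which matters when the rooms are almost full.
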